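# Almost-Linear Time Logistic Regression for Time-Decayed Line Graphs and Other Sparse Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The time-decayed line graph (TDLG) represents each edge of a temporal network by its proximities to the other edges, and these features are passed to logistic regression. Known guarantees for the training step have one of two drawbacks. First-order methods take time polynomial in the norm of the target classifier. Methods that depend only on the logarithm of that norm take time at least quadratic in the dimension. We show that prediction requires neither cost. For any feature vectors with a bounded number of nonzero entries or blocks, we predict held-out labels in almost-linear time, with logistic loss nearly matching that of the best linear classifier. The number of labels needed is almost linear in the dimension and polylogarithmic in the norm. Nothing is assumed about the labels or the conditioning of the features. The result applies to the TDLG of every temporal network. The same tools select a nearly minimal set of TDLG features in almost-linear time.

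## 1 Introduction

Chanpuriya et al. (2022) embed the $m$ edges of a temporal network as the rows of an $m\times m$ matrix of time-decayed proximities. They classify edges by running logistic regression on these rows. Their analysis treats the expected matrix of a block model, and they close by asking how to make the method more scalable. We study the worst-case form of that question: on an arbitrary network, can the accuracy of the best linear classifier on these features be reached in roughly the time needed to read the edge list?

The obstacle is conditioning. The labels may depend on directions in which the features barely vary, so that every accurate classifier has very large weights. The usual remedy is to solve linear systems in the features. However, TDLG features amount to a few variables per node, coupled along edges. Kyng and Zhang (2017) showed that systems of this shape, with just two variables per node, are already as hard as general sparse linear systems.

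We avoid this obstacle by never computing a weight vector. We divide the examples into pieces on which short random walks mix. On each piece we build a fast smoothing operator with the following property. Either smoothing the residuals improves the current predictions, or no linear classifier, even one with huge weights, does noticeably better on that piece. Boosting then gives the learner.

The construction uses only sparsity. It therefore gives, to our knowledge, the first almost-linear time algorithm for logistic prediction, or for learning halfspaces, over general sparse vectors when the margin is an arbitrary inverse polynomial. See Table 1.

| Approach | Running time bound |
|---|---|
| Stochastic gradient descent, perceptron | $m+\kappa^2$ |
| Second-order and interior point methods | at least $d^2$ |
| **This work** | $d^{1+o(1)}$, whenever $\log\kappa=d^{o(1)}$ |

*Table 1: Reaching a fixed excess loss with $m=d^{1+o(1)}$ sparse examples in dimension $d$, against classifiers of norm at most $\kappa$.*

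## 2 Methodology

**Definition 1 (TDLG; Chanpuriya et al., 2022).** Consider $m$ temporal edges $e=(u_e,v_e,t_e)$ with $u_e\ne v_e$, and a time scale $\sigma>0$. The TDLG adjacency matrix is
$$A_{ef}=|\{u_e,v_e\}\cap\{u_f,v_f\}|\cdot\exp\big(-(t_e-t_f)^2/2\sigma^2\big).$$

A *cell* is a pair $(u,j)$ such that some edge at node $u$ has its time in the window $[j\sigma,(j+1)\sigma)$. Let $N_\sigma$ be the number of cells. It is proportional to the number of nodes when $\sigma$ is a fixed fraction of the time span.

**Definition 2 (Sparse features).** Vectors $\phi_1,\dots,\phi_m\in\mathbb R^{nk}$ of norm at most 1 are *$(s,k,n)$-sparse* if the coordinates are divided into $n$ blocks of size $k$ and each $\phi_e$ is supported on at most $s$ blocks. We call the indices $e$ *rows*.

The case $k=1$ is ordinary sparsity. We will see that the TDLG corresponds to $s=2$, $n=N_\sigma$ and logarithmic $k$.

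**The classification task.** We use the random-split protocol of the original TDLG experiments. The labels $y\in\{0,1\}^m$ are fixed and arbitrary. The learner sees all the features, and each label is revealed independently with probability $\pi$. It outputs scores $\hat z_e$ and pays
$$\operatorname{loss}(\hat z_e,y_e)=\log(1+\exp \hat z_e)-y_e\hat z_e$$
on each hidden row. Running times count real arithmetic operations and random samples.

**The learner.** We maintain probabilities $p\in[0,1]^m$ on a grid of spacing $\xi$, starting from $p=0$. We run $1/\xi$ rounds of the following steps.

1. Divide each level set of $p$ into pieces $F$, leaving out a few rows. Build a smoother $H_F$ for each piece from its features. Let $H$ be the direct sum of the smoothers.
2. Form an unbiased estimate $\hat g$ of the residual $g=y-p$ from a fresh sample of labels.
3. Replace $p$ by $p+H\hat g$, clipped to $[0,1]$ and rounded to the grid.

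Finally, take the vector $p$ from the start of a uniformly random round, clip it to $[\varepsilon,1-\varepsilon]$, and output its log-odds.

## 3 Demonstrative Example

Take $\sigma=1$ and any bipartite graph on a node set $V$. Give each left node a preferred time $a_u\in[-2,-1]$ and each right node a preferred time $a_v\in[1,2]$. Each interaction is scheduled for the midpoint, and its label records whether it was slightly early or slightly late:
$$t_e=(a_u+a_v)/2+\varrho\,(2y_e-1).$$
Also join each node to a new node by an *anchor* edge at its preferred time. Label the anchors 0 on the left and 1 on the right.

Put weight $-1$ on the columns of $A$ belonging to left anchors and $+1$ on those belonging to right anchors. An original edge then has score
$$\exp(-(t_e-a_v)^2/2)-\exp(-(t_e-a_u)^2/2),$$
which has the correct sign and magnitude $\Theta(\varrho)$. So a TDLG classifier of norm $O(\sqrt{|V|}/\varrho)$ separates the data with unit margin.

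Yet the labels affect each entry of $A$ by only $O(\varrho)$, and the guarantees for gradient methods grow polynomially in $1/\varrho$. Suppose that $\varrho=|V|^{-10}$, the average degree is $|V|^{0.01}$, and $\pi=1/2$. For large $|V|$, Corollary 4.2 gives an expected test error of 1% in time $O(m^{1.001})$, whatever the graph.

## 4 Theoretical Discussion

**Theorem 4.1 (Sparse Logistic Prediction in Almost-Linear Time).** *For every integer $s\ge1$ and every $\delta>0$ there is a constant $C$ with the following property. Let the features be $(s,k,n)$-sparse, let $\kappa\ge3$ and $0<\varepsilon\le1/2$, and suppose*
$$\pi m\ \ge\ n\,m^{\delta}\,\big(k\log(\kappa)/\varepsilon\big)^{C}.$$
*Then a randomized algorithm running in time $O(m^{1+\delta})$ achieves, for every $y\in\{0,1\}^m$,*
$$\mathbb E\sum_{e\text{ hidden}}\operatorname{loss}(\hat z_e,y_e)\ \le\ (1-\pi)\Big(\min_{\|x\|\le\kappa}\sum_{e=1}^m\operatorname{loss}(\langle\phi_e,x\rangle,y_e)+\varepsilon m\Big).$$

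If a halfspace separates the data with margin $1/\kappa$, apply the theorem with $\kappa\log(3/\varepsilon)$ in place of $\kappa$. The expected misclassification rate is then $O(\varepsilon)$.

The dependence on $n$ is optimal. Take $n$ unit coordinate vectors, give each a random label, and repeat each $m/n$ times. If $\pi m\le n/2$, then on average at least half of these labels are never revealed.

**Corollary 4.2 (TDLG Edge Classification).** *For every $\delta>0$ there is $C$ such that, on any temporal network with $\pi m\ge N_\sigma m^\delta(\log(\kappa)/\varepsilon)^C$, the same guarantee holds against all classifiers $e\mapsto(A\theta)_e+\theta_0$ with $\|\theta\|,|\theta_0|\le\kappa$. The running time is $O(m^{1+\delta})$.*

The matrix $A$ can have $m^2$ nonzero entries, and it is never formed.

*Proof.* Rescale time so that $\sigma=1$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $\exp(-(t-t')^2/2)$. For every real $c$, each $f\in\mathcal H$ has the standard expansion
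$$f(z)=\exp(-(z-c)^2/2)\sum_i a_i(z-c)^i/\sqrt{i!},\qquad \sum_i a_i^2=\|f\|^2 .$$
Hence $|f|\le3\|f\|$ on the complex unit circle around $c$. By Parseval's identity, the Taylor coefficients of $f$ at $c$ have Euclidean norm at most $3\|f\|$.

Give each cell a block. Let $\phi_e$ equal $\frac12((t_e-c)^i)_{0\le i<k}$ on each of the two cells of $e$, where $c$ is the center of the window. These features are $(2,k,N_\sigma)$-sparse. Since $|t_e-c|\le1/2$, for any functions $f_u\in\mathcal H$ of norm at most 1 there is a vector $x$ with
$$\|x\|=O(\sqrt m),\qquad |f_{u_e}(t_e)+f_{v_e}(t_e)-\langle\phi_e,x\rangle|=O(2^{-k})\quad\text{for all }e.\tag{1}$$

Now $(A\theta)_e=f_{u_e}(t_e)+f_{v_e}(t_e)$ for functions with $\|f_u\|\le\|\theta\|_1\le\sqrt m\,\kappa$. The intercept is absorbed into the constant terms. The loss is 1-Lipschitz, so it suffices to apply Theorem 4.1 with norm bound $O(m\kappa)$, block size $O(\log(m\kappa/\varepsilon))$, and parameters $\varepsilon/2$ and $\delta/2$. ∎

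**Parameters.** Fix $s$ and $\delta\le1/10$. We prove bounds with $O(\delta)$ in the exponents, which suffices after rescaling $\delta$. For a small $\alpha>0$, put
$$q=m^\alpha,\qquad c_0=\frac{\delta^2}{3\cdot2^s},\qquad \ell=1+\lceil c_0^{-1}\log(2/\alpha)\rceil .$$
Call a quantity *mild* if it is at most $q^{\ell^{O(1)}}$, where the $O(1)$ depends only on $s$ and $\delta$. Write $a\lesssim b$ if $a$ is at most a mild multiple of $b$. A product of $\ell^{O(1)}$ mild quantities is mild. For large $m$, constants depending on $\alpha$ are mild too.

Only finitely many mild bounds occur below, and $\alpha\ell^{O(1)}\to0$ as $\alpha\to0$. We fix $\alpha$ so that all of them are at most $m^\delta$. When $C$ is large, the hypothesis of Theorem 4.1 ensures that $m$ is large and that $k,\log\kappa,1/\varepsilon\le q$. "With high probability" means with probability at least $1-m^{-10}$.

The main step is the construction of the smoother. Its proof is in the Appendix.

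**Proposition 4.3 (A Smoother That Detects Every Linear Classifier).** *There is $\gamma>0$, with $1/\gamma$ mild, such that the following holds. Given a set $E_0$ of at least $m^{2\delta}$ rows, an algorithm running in time $m^{1+O(\delta)}$ returns, with high probability, a set $F\subseteq E_0$ and a matrix $H_F\in\mathbb R^{F\times F}$ with these properties.*

1. *We have $|F|\ge m^{-\delta}|E_0|/2$, $\ 0\preceq H_F\preceq I$ and $\operatorname{tr}H_F\lesssim n$. Multiplication by $H_F$ takes time $\lesssim m$. These hold whenever the algorithm returns.*
2. *Suppose $g\in[-1,1]^F$ and $g^\top H_Fg\le\gamma|F|$. Then $|\sum_{e\in F}g_e|\le\varepsilon|F|$. Moreover, for every $\|x\|\le\kappa$ there is $G\subseteq F$ with $|G|\ge(1-\varepsilon)|F|$ and*
$$\Big|\sum_{e\in G}g_e\langle\phi_e,x\rangle\Big|\le\varepsilon\sum_{e\in G}\big(1+|\langle\phi_e,x\rangle|\big).\tag{2}$$

The right side of (2) involves only the scores on $G$, and not the norm of $x$.

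*Proof of Theorem 4.1.* Let $1/\xi=\lceil1/(\varepsilon\gamma)\rceil$ and $\pi'=\pi\varepsilon\xi$.

*Fresh labels.* We want each row to enter each round's sample independently with probability $\pi'$. Let $\pi_0\le\pi\varepsilon$ be the probability of entering at least one sample. For each revealed row, with probability $\pi_0/\pi$, draw its memberships conditioned on that event. All other rows enter no sample. This produces the desired distribution using only revealed labels. In each round, set $\hat g_e=g_e/\pi'$ on the sample and $\hat g_e=0$ elsewhere.

*Pieces.* In each level set, repeatedly extract a piece by Proposition 4.3 until at most $\varepsilon\xi m$ rows remain. At most $2\varepsilon m$ rows are left out in total. There are $\lesssim m^\delta$ pieces, so $\operatorname{tr}H\lesssim nm^\delta$ and the total time is $m^{1+O(\delta)}$. If a call fails to return, use $H=0$ in that round.

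*Progress.* The current sample is independent of $p$ and $H$. Clipping does not increase $\|y-p\|^2$, and rounding adds at most $\xi m$. Since $H^2\preceq H$,
$$\mathbb E\big[\|y-p^{\rm new}\|^2\ \big|\ p,H\big]\le\|g\|^2-g^\top Hg+\operatorname{tr}H/\pi'+\xi m .$$
When $\pi m\ge nm^{2\delta}$, the trace term is at most $\xi m$. Summing over the rounds shows that a uniformly random round has $\mathbb E\,g^\top Hg\le3\xi m$. Call a piece *good* if $g_F^\top H_Fg_F\le\gamma|F|$, where $g_F$ is the restriction of $g$ to $F$. In expectation, at most $5\varepsilon m$ rows lie outside good pieces.

*Loss on a good piece.* On a piece, $p$ is a constant. Let $h$ be the binary entropy in nats. Recall that $\log(1+\exp z)=\max_{p'}\,(p'z+h(p'))$, and that $h$ changes by at most $h(\varepsilon)$ over a distance $\varepsilon$. If $p\in[\varepsilon,1-\varepsilon]$, the choice $p'=p+\varepsilon\operatorname{sign}z$ gives
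$$\operatorname{loss}(z,y_e)\ge h(p)-h(\varepsilon)-g_ez+\varepsilon|z| .$$
Put $z=\langle\phi_e,x\rangle$, sum over $G$, and use (2) and the nonnegativity of the loss. This yields
$$\sum_{e\in F}\operatorname{loss}(\langle\phi_e,x\rangle,y_e)\ge|F|\,\big(h(p)-h(\varepsilon)-2\varepsilon\big).$$
For other values of $p$ the right side is negative, so the bound still holds.

If $\bar p$ is the clipped probability, our own loss is $h(\bar p)+(\bar p-y_e)\hat z_e$. Its average over $F$ is at most $h(p)+h(\varepsilon)+2\varepsilon\log(1/\varepsilon)$.

*Total loss.* Our loss never exceeds $\log(1/\varepsilon)$ on any row. This covers the remaining rows and the event that a call fails. Thus our expected loss on all $m$ rows is at most $\mathrm{OPT}+O(\varepsilon\log(1/\varepsilon))m$, where $\mathrm{OPT}\le m\log2$ is the minimum in the theorem.

The output depends on the split only through the samples. Given the samples, each row is hidden with probability at most $(1-\pi)/(1-\pi_0)\le(1-\pi)(1+2\varepsilon)$. Replacing $\varepsilon$ by a small multiple of $\varepsilon^2$ finishes the proof. ∎

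Chanpuriya et al. also suggested keeping only the proximities to selected edges. Our tools show that a nearly smallest such selection can be found quickly. The proof is in Appendix A.6.

**Proposition 4.4 (Landmark Edges).** *For every $\delta>0$ there is $C$ such that the following holds for $\exp(-m^{1/C})\le\lambda\le1$. In time $O(m^{1+\delta})$ one can find, with high probability, a set $L$ of $O(N_\sigma m^\delta)$ edges with*
$$0\preceq A-A_{:L}A_{LL}^{+}A_{L:}\preceq\lambda I.$$
*For $\lambda<1/2$, every matrix within spectral distance $\lambda$ of $A$ has rank $\Omega(N_\sigma/\sqrt{\log m})$.*

## 5 Related Work

**Logistic regression and halfspaces.** A learner is *improper* if its output need not be a linear classifier. Foster et al. (2018) used improper learning to make the statistical cost of logistic regression logarithmic in the norm, in polynomial time. Jézéquel et al. (2020) take time quadratic in $d$ per example, with a guarantee that is linear in the norm. A separating halfspace can be found by linear programming, in about the current matrix multiplication time (Cohen et al., 2019) or in time $\tilde O(md+d^{2.5})$ (van den Brand et al., 2021). Blum et al. (1998) combine outlier removal with an improper hypothesis to remove margin dependence in polynomial time, and theirs is the closest precedent in spirit. Daniely et al. (2013) give evidence that competing in 0–1 loss over 3-sparse vectors is intractable with nearly linearly many examples. The choice of a convex loss therefore matters.

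**Structured linear algebra.** The hardness result of Kyng and Zhang (2017) concerns solving for the weights, which we do not do. Rows with two scalar nonzeros admit graph-based sparsification (see arXiv:2612.06765), but that class excludes TDLG features. Landmark selection by ridge leverage scores is due to Alaoui and Mahoney (2015). Musco and Musco (2017) obtain the error bound of Proposition 4.4 for any kernel in time $\tilde O(m|L|^2)$. Chen et al. (2022) show that dense, suitably regular matrix-weighted graphs have few small eigenvalues. Lemma A.6 exploits a related phenomenon.

**Borrowed techniques.** Our outer loop is the multicalibration scheme of Hébert-Johnson et al. (2018), whose connection to convex losses is due to Gopalan et al. (2022). Lemma A.1 adapts the random walk argument of Arora et al. (2010) and the idea of passing to a maximally dense subgraph, as in Tomon (2024). Lemma A.2 uses Nash inequalities (Diaconis and Saloff-Coste, 1996). Lemma A.3 is analogous to expander pruning (Saranurak and Wang, 2019). The expansion in Lemma A.4 was suggested by approximate Efron–Stein decompositions (Gur et al., 2022) and factorization forests (Simon, 1990). Lemma A.5 is a form of outlier removal (Dunagan and Vempala, 2004; Cohen et al., 2015). Lemma A.6 ends with a randomized range finder (Halko et al., 2011).

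## 6 Conclusion

Once the number of labels slightly exceeds the number of cells, the best linear classifier on TDLG features can be matched in almost-linear time on every temporal network. The same holds for all features of bounded sparsity, with the dimension in place of the number of cells.

The result is asymptotic. The constant $C$ is very large, we report no experiments, and we do not analyze finite precision. The learner is improper and needs the test features in a batch. It remains open whether one can return a weight vector, answer test queries one at a time, or let $s$ grow polylogarithmically.

## A Appendix

### A.1 Notation

Let row $e$ use blocks $v_1(e),\dots,v_s(e)$, with coefficients $\phi_{e,1},\dots,\phi_{e,s}\in\mathbb R^k$. If necessary, pad the list by repeating a block with coefficient zero. Take $s$ disjoint copies of the coordinates and define
$$(\Psi x)_e=\Big(\sum_i\langle\phi_{e,i},x_{i,v_i(e)}\rangle,\ \frac{x_{1,v_1(e)}}{s\kappa},\dots,\frac{x_{s,v_s(e)}}{s\kappa}\Big)\in\mathbb R^{1+sk}.$$
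Each row now owns $1+sk$ output coordinates, and $\|\Psi\|\le\sqrt{2m}$. We discard unused columns. Let $D_F$ be the projection onto the coordinates of the rows in $F$, and let $|w|_1=\sum_e\|w_e\|$.

For $S\subseteq[s]$, let $\Psi_S$ keep only the columns of the copies in $S$. Let $W_S(F)$ be the range of $D_F\Psi_S$. The added coordinates guarantee that, for every $F$,
$$\text{each }w\in W_S(F)\text{ equals }D_F\Psi_Sx\text{ for some }x\text{ with }\|x\|\le s\kappa\|w\|.\tag{3}$$

### A.2 Finding a Piece

**Lemma A.1.** *Let $|E_0|\ge m^{2\delta}$. In time $m^{1+O(\delta)}$ we can find, with high probability, a set $F\subseteq E_0$ with $|F|\ge m^{-\delta}|E_0|/2$. We also find, for each nonempty $S\subseteq[s]$, a partition of $F$ into $S$-classes and a number $b_S\le m$. Put $J_S(e,f)=1/b_S$ if $e$ and $f$ share an $S$-class, and $J_S(e,f)=0$ otherwise. Then:*

*(a) The $\{i\}$-classes are the fibers of $v_i$, and $S$-classes refine $U$-classes when $S\subseteq U$.*

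*(b) Each $S$-class has at most $b_S$ rows, there are at most $2q|F|/b_S$ classes, and $b_S\ge|F|/n$.*

*(c) If $S,T\subsetneq U=S\cup T$, then $(J_TJ_S)^\ell J_T\le qJ_U$ entrywise.*

*Proof.* We shrink a set $E$, initially $E_0$. Its $S$-classes are the components of the graph joining rows on which some $v_i$ with $i\in S$ agrees. Let $b_S$ be the largest class size. Then $J_S$ is symmetric and positive semidefinite, has row sums at most 1, and can be applied in linear time.

A *reduction* is a step that, for some $r\ge(q/4)^\delta$, divides one $b_U$ by at least $r$ and keeps at least a fraction $r^{-\delta/2^s}$ of $E$. No $b_U$ ever increases. So there are boundedly many reductions, and together they keep at least $m^{-\delta}|E_0|$ rows. We show how to either make a reduction or finish. Let $\mu=1/(8\cdot4^s\ell)$.

*Step 1: small classes.* If at least $\mu|E|$ rows lie in $U$-classes of size at most $b_U/q$, keeping just those rows is a reduction. Otherwise, mark those rows. Do this for each $U$.

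*Step 2: walks.* For each ordered pair $S,T$ as in (c), let $J_{(1)},\dots,J_{(\ell)}$ alternate between $J_S$ and $J_T$, ending with $J_T$. Start from the unit vectors $\psi_e^0\in\mathbb R^E$ and $O_0=\emptyset$, and put
$$\psi_e^j=\sum_{f\notin O_{j-1}}J_{(j)}(e,f)\,\psi_f^{j-1}.$$
A Johnson–Lindenstrauss sketch gives, in nearly linear time, an estimate in $[\|\psi_e^j\|/2,\|\psi_e^j\|]$ for every $e$. Let $O_j$ consist of the $\lceil\mu|E|\rceil$ rows with the largest estimates, and let $M_j$ be the smallest estimate in $O_j$. Then $\|\psi^j_e\|\ge M_j$ on $O_j$ and $\|\psi^j_e\|\le2M_j$ off $O_j$. By averaging, all vectors at later steps also have norm at most $2M_j$. Mark every $O_j$, and put $R_j=b_UM_j^2$.

Suppose that every pair has some $R_j\le q/4$. Let $F$ be the set of unmarked rows, with the inherited classes and numbers $b_S$. Then $|F|\ge|E|/2$, and (a) and (b) hold. On $F$, entry $(e,f)$ of $(J_TJ_S)^\ell J_T$ is at most $\|\psi_e^\ell\|\|\psi_f^\ell\|\le q/b_U$. It vanishes between different $U$-classes. This proves (c).

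*Step 3: a slow step.* Otherwise, some pair has $R_j>q/4$ for all $1\le j\le\ell$. We have $R_1\le m$ and $(1-c_0)^{\ell-1}\le\alpha/2$, so some $1\le j<\ell$ satisfies $R_{j+1}\ge R_j^{1-c_0}$. Write $R=R_j$, $M=M_j$, $\psi_e=\psi_e^j$ and $\psi_e'=\psi_e^{j+1}$. Summing over the classes of $J_{(j+1)}$ gives
$$\sum_{e\notin O_j}\langle\psi_e,\psi'_e\rangle\ge\sum_e\|\psi'_e\|^2\ge\mu R^{-c_0}M^2|E|.$$
Let $z_e$ be the entrywise minimum of $\psi_e$ and $\psi'_e$. For $e\notin O_j$ we have $\langle\psi_e,\psi_e'\rangle\le4M\|z_e\|$. By Cauchy–Schwarz,
$$\sum_{e\notin O_j}\|z_e\|^2\ge\vartheta M^2|E|,\qquad\vartheta=\mu^2R^{-2c_0}/16.$$
Each $z_e$ is supported on one $U$-class. So entries below $a_0=M\sqrt{\vartheta/(2b_U)}$ contribute at most $\vartheta M^2|E|/2$. Hence one of the $O(\log m)$ values $a=2^ia_0\le2M$ satisfies
$$a^2\sum_{e\notin O_j}|I_e|=\Omega\big(\vartheta M^2|E|/\log m\big),\qquad I_e=\{f:z_e(f)\ge a\}.\tag{4}$$
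Let $r=\lceil R^\delta\rceil$. For large $m$ we have $ab_U\ge\sqrt{\vartheta R/2}\ge32r$.

*Step 4: coloring.* Draw vectors $\chi^1,\dots,\chi^r\in\{0,\pm1\}^E$ with independent symmetric entries, each nonzero with probability $\nu=a^2/(512M^2r)$. The *color* of a vector $\psi$ is the first $i$ with $|\langle\psi,\chi^i\rangle|\ge a/2$, if there is one. Keep $e\notin O_j$ if $\psi_e$ and $\psi'_e$ are both colored and their colors agree.

One of these two vectors is constant on $S$-classes, and the other on $T$-classes. So each new $U$-class is monochromatic and lies in an old one. Discard the new $U$-classes with more than $b_U/r$ rows.

Fix $e\notin O_j$, $f\in I_e$ and $i\in[r]$, and condition on $\chi^i_f\ne0$. Row $e$ survives with color $i$ unless one of three events occurs.

- With the entry $\chi^i_f$ set to zero, $\psi_e$ or $\psi_e'$ still has a color. Each of the $2r$ inner products has variance at most $4\nu M^2=a^2/(128r)$. By Chebyshev's inequality, this event has probability at most $1/16$.
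- Another entry indexed by $I_e\times[r]$ is nonzero. Since $|I_e|\le4M^2/a^2$, this has probability at most $1/128$.
- More than $b_U/r$ rows $e'\notin O_j$ in the old class of $e$ have $|\langle\psi_{e'},\chi^i\rangle|\ge a/2$. Since $\sum_{e'}\psi_{e'}(f)\le1$, at most $4/a\le b_U/(8r)$ rows have $\psi_{e'}(f)\ge a/4$. Each other row qualifies with probability at most $1/(8r)$, by Chebyshev's inequality. By Markov's inequality, this event has probability at most $1/4$.

Excluding the second event makes the survival events for different $(f,i)$ disjoint. So $e$ survives with probability at least $\nu r|I_e|/2$. By (4), the expected surviving fraction is $\Omega(\vartheta/\log m)\ge2R^{-3c_0}$.

With probability at least $R^{-3c_0}$, the surviving fraction is therefore at least $R^{-3c_0}\ge r^{-\delta/2^s}$, and we have a reduction. We try every value of $a$, with $O(R^{3c_0}\log m)$ trials each. A trial costs $O(\ell rm)$. ∎

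We fix this piece $F$ from now on, and restrict $\Psi$ to it. By (a), distinct $S$-classes use disjoint columns of $\Psi_S$. Hence $D_BW_S(F')\subseteq W_S(F')$ for every $S$-class $B$ and every $F'\subseteq F$.

### A.3 Consequences of Mixing

A *word* $\omega$ is a sequence of nonempty subsets of $[s]$, called *letters*. Its *type* is the union of its letters, and $J_\omega$ is the product of the corresponding matrices. A word of type $U$ has *$j$ passes* if it is a concatenation of $j$ words of type $U$.

**Lemma A.2.** *There is $\ell_*=\ell^{O(1)}$ with the following property. If $\omega$ has type $U$ and $\ell_*$ passes, every row and column of $J_\omega$ has squared norm $\lesssim1/b_U$. If it has $2\ell_*$ passes, then $J_\omega\lesssim J_U$ entrywise.*

*Proof.* Let $f\ge0$ be supported on a $U$-class, with $\|f\|_1\le1$. Put $R(f)=b_U\|f\|^2$. We claim that every word $\omega$ of type $U$ satisfies
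$$R(J_\omega f)\lesssim R(f)^{1-\vartheta_{|U|}},\qquad\vartheta_j=(4\ell)^{-j}.\tag{5}$$

No $J_S$ increases either norm. So the claim is immediate if $R=R(f)\le1$, or if $U$ is a letter of $\omega$. Otherwise we induct on $|U|$. Let $\omega'$ be the longest suffix whose type $T$ differs from $U$, and let $S$ be the preceding letter. Then $S,T\subsetneq U=S\cup T$.

Put $\Gamma=J_TJ_SJ_T$. By (c), $\Gamma^\ell\le qJ_U$ entrywise. Hölder's inequality in an eigenbasis of $\Gamma$ gives
$$\|J_SJ_Tf\|^2\le f^\top\Gamma f\le(f^\top\Gamma^\ell f)^{1/\ell}\|f\|^{2-2/\ell}\le(q/R)^{1/\ell}\|f\|^2 .$$

Let $\Lambda=R^{1/(4\ell)}$, and let $f'$ be the part of $f$ on which $f>\Lambda J_Tf$. In each $T$-class, $f'$ is supported on at most $b_T/\Lambda$ rows. Normalize it to unit $\ell_1$ norm in that class. Its squared norm is then at least $\Lambda/b_T$. The induction hypothesis, applied class by class, gives
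$$\|J_{\omega'}f'\|^2\lesssim\Lambda^{-\vartheta_{|U|-1}}\|f\|^2.$$
The remaining part satisfies $J_{\omega'}(f-f')\le\Lambda J_Tf$ entrywise. Therefore
$$R(J_\omega f)\lesssim\big(\Lambda^{-\vartheta_{|U|-1}}+\Lambda^2R^{-1/\ell}\big)R,$$
which proves (5).

Start from a unit vector, for which $R\le m$, and apply (5) to $\ell_*=\ell/\vartheta_s$ passes. The result is at most a mild factor raised to the power $1/\vartheta_s$, times $m^{\exp(-\ell)}\le q$. This bounds the columns, and reversing the word bounds the rows. The last assertion follows from Cauchy–Schwarz. ∎

**Lemma A.3 (Closure).** *Let $1/\beta$ be mild. Every $X\subseteq F$ lies in a set $\bar X$ with $|\bar X|\lesssim|X|$ such that, for all $S$, each $S$-class either is contained in $\bar X$ or meets it in at most $\beta b_S$ rows.*

*Proof.* Call a word *reduced* if:

(i) no letter is a subset of its right neighbor; and

(ii) no contiguous subword has $2\ell_*$ passes while all its letters differ from its type.

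In a reduced word of type $U$, only the first letter can equal $U$. The rest splits into at most $2\ell_*$ segments, each consisting of a reduced word of smaller type and at most one more letter. By induction, all reduced words have length at most some $\Lambda=\ell^{O(1)}$. In particular, their number is mild. Define
$$\operatorname{wt}(\omega)=\sum_{\text{letters }S\text{ of }\omega}(\Lambda+1)^{|S|}.$$

Let $\omega$ be reduced, and suppose that it is empty or that its first letter does not contain $S$. Form $S\omega$. While some prefix violates (ii), replace that prefix by the single letter equal to its type. A replacement preserves (i), strictly enlarges the first letter, and does not decrease the weight. After at most $s$ replacements we obtain a reduced word $S*\omega$ whose first letter contains $S$. By Lemma A.2,
$$J_SJ_\omega\lesssim J_{S*\omega},\qquad\operatorname{wt}(S*\omega)\ge\operatorname{wt}(\omega)+1 .$$

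For a mild $\Theta\ge1$, put $f_\omega=\Theta^{\operatorname{wt}(\omega)}J_\omega\mathbf 1_X$. Let $\bar X$ be the union of the sets $\{f_\omega\ge1\}$ over all reduced words, including the empty word. Then $X\subseteq\bar X$ and $|\bar X|\le\sum_\omega\|f_\omega\|_1\lesssim|X|$.

Let $B$ be an $S$-class not contained in $\bar X$. If the first letter of $\omega$ contains $S$, then $f_\omega$ is constant on $B$, so it is less than 1 there. For any other $\omega$, evaluating on $B$ gives
$$|B\cap\{f_\omega\ge1\}|/b_S\le J_Sf_\omega\lesssim f_{S*\omega}/\Theta<1/\Theta .$$
The implicit factor does not depend on $\Theta$. Sum over $\omega$ and choose $\Theta$ large enough. ∎

### A.4 Annihilating the Feature Space

A *filter of type $S$* is a matrix $0\preceq P\preceq I$ that is block diagonal over $S$-classes and satisfies $\|D_ePD_e\|\lesssim1/b_S$ for all $e$. It follows that $\|D_ePD_f\|\lesssim J_S(e,f)$. The mild factors will be fixed in increasing order of $|S|$.

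Consider a product $Z$ of factors of the forms $D_{F'}$ and $I-P$. Expand it into monomials. The *type* of a monomial is the union of the types of its filters. Let $Z^{(V)}$ be the sum of the monomials of type $V$. The sum $Z^{\subseteq S}=\sum_{V\subseteq S}Z^{(V)}$ is obtained from $Z$ by setting to zero every filter whose type is not contained in $S$. In particular, it is a contraction.

Call an operator $Y$ *$V$-bounded* if $\|D_eYD_f\|\lesssim\sum_\omega J_\omega(e,f)$, where the sum runs over words of type $V$ and length $\ell^{O(1)}$.

**Lemma A.4.** *If $Z$ has a mild number of factors, each $Z^{(V)}$ is $V$-bounded. In particular, $|Zw|_1\lesssim|w|_1$ for all $w$.*

*Proof.* We induct on $|V|$. The case $V=\emptyset$ is trivial. Read a monomial of type $V$ from the right, and end a *segment* whenever the filters read since the last cut first reach type $V$.

Fix the endpoints of a segment. The sum over its possible contents is $-\sum_TPY^{(T)}$. Here $P$ is the last filter, $Y$ is the product of the preceding factors in the segment, and $T\subsetneq V$ ranges over the sets whose union with the type of $P$ is $V$. By induction, this sum is $V$-bounded. The same holds for segments read from the left.

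Group the monomials with fewer than $2\ell_*$ complete segments by the positions of their cuts. There is a mild number of groups. Each group sums to a product of fewer than $2\ell_*$ segment sums and a remainder involving only smaller types. So each group is $V$-bounded.

The other monomials are exactly those with $\ell_*$ segments read from the right and $\ell_*$ segments read from the left that do not overlap. Group them by these $2\ell_*$ cuts. The middle part is unrestricted apart from having type contained in $V$, so it sums to a contraction. Each group thus has the form $Y_1Y_2Y_3$ with $\|Y_2\|\le1$, and is block diagonal over $V$-classes. Lemma A.2 gives $\|D_eY_1\|^2\lesssim1/b_V$ and $\|Y_3D_f\|^2\lesssim1/b_V$. Hence $\|D_eY_1Y_2Y_3D_f\|\lesssim J_V(e,f)$.

The last assertion holds because every $J_\omega$ has column sums at most 1. ∎

Put $\Xi=sm\kappa$, $\ \eta_r=\Xi^{-3(s+1-r)}$, and $N=\lceil\log_2(1/\eta_0)\rceil=O(q)$.

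**Lemma A.5 (Building a Filter).** *Let $F'\subseteq F$. For each $S$-class $B$, let $Y_B$ be a matrix of norm $\Xi^{O(1)}$ with a mild number of columns, all supported on $B$ and lying in $W_S(F')$. In time $\lesssim m$ we can find $F''\subseteq F'$ and a filter $P$ of type $S$, with range in $W_S(F'')$, such that*
$$|F'\setminus F''|\le q^{-s-2}|F|,\qquad\|(I-P)D_{F''}Y_B\|\le\eta_0\quad\text{for all }B.$$

*Proof.* Work in one class. Let $\rho$ bound the number of columns, and let $K=\rho q^{s+5}$. For the current restriction $Y$ of $Y_B$, put
$$\Gamma=Y^\top Y+\eta_0^2I,\qquad P=Y\Gamma^{-1}Y^\top.$$
Delete all rows whose *score* $\operatorname{tr}(D_eP)$ exceeds $K/b_S$, and let $t$ be their total score. The new Gram matrix is $\Gamma^{1/2}(I-M)\Gamma^{1/2}$, where $M\succeq0$ has trace $t$. So $\log\det\Gamma$ drops by at least $t$.

If $t\le1/2$, the remaining scores at most double, and we recompute $P$ and stop. Otherwise we repeat.

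The total drop in $\log\det\Gamma$ is $O(\rho\log\Xi)=O(\rho q)$. So there are $O(\rho q)$ iterations, and $O(\rho qb_S/K)$ deletions per class. By Lemma A.1(b), the total number of deletions is $O(q^{-s-3}|F|)$. Finally, $(I-P)Y=\eta_0^2Y\Gamma^{-1}$ has norm at most $\eta_0$. We store $P$ in factored form. ∎

A *program from $F'$ to $F''$* is a product
$$Z=(I-P_L)D_{F_L}\cdots(I-P_1)D_{F_1},\qquad F'\supseteq F_1\supseteq\dots\supseteq F_L=F'',$$
where $P_t$ is a filter of some type $S_t$ with range in $W_{S_t}(F_t)$. For every $S$, the operator $Z^{\subseteq S}$ maps $W_S(F')$ into $W_S(F'')$. Writing $Z_{<t}$ for the first $t-1$ steps, telescoping gives
$$D_{F''}=Z+\sum_tD_{F''}P_tZ_{<t}.\tag{6}$$

**Lemma A.6 (Annihilation).** *Let $F'\subseteq F$ and $\emptyset\ne U\subseteq[s]$. In time $\lesssim m$, using Lemma A.5 $O(q^{|U|-1})$ times, we can build a program $Z$ from $F'$ whose filter types are contained in $U$. With high probability, $\|Zw\|\le\eta_{|U|}\|w\|$ for all $w\in W_U(F')$.*

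*Proof.* For $U=\{i\}$, apply Lemma A.5 to the $k$ columns of $D_{F'}\Psi_{\{i\}}$ in each class, and use (3).

Now let $r=|U|\ge2$. First build such a filter $P_i$ for each $i\in U$, and restrict to the rows that survive all these calls. Then perform $N$ *sweeps*. A sweep appends, for each nonempty $S\subsetneq U$ in turn, the program for $S$ on the current rows. All matrices in the analysis of the sweeps are block diagonal over $U$-classes, with each class owning the columns that it uses.

Let $Z_j$ be the product after $j$ sweeps, including the initial restriction, and let $E_j$ be the surviving set. We claim that
$$Z_j\Psi_U=\sum_aD_{E_j}P_a^{1/2}G_a+M_j+\Delta_j.\tag{7}$$
Here the $P_a$ are the filters of the latest sweep, $\sum_a\|G_a\|\le2^{-j}s\|\Psi\|$, the matrix $M_j$ has mild rank on each $U$-class, and $\|\Delta_j\|=O(\eta_{r-1}\sqrt m)$. For $j=0$, use the initial filters, with $G_i=P_i^{1/2}\Psi_{\{i\}}$ and $M_0=0$.

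Let $C$ be the next sweep, and fix $P_a$, of type $S_a\subsetneq U$. We split $CP_a^{1/2}=\sum_VC^{(V)}P_a^{1/2}$ into two parts.

*Terms with $V\cup S_a\ne U$.* By inclusion–exclusion, their sum is
$$\sum_{S_a\subseteq S\subsetneq U}(-1)^{|U\setminus S|+1}\,C^{\subseteq S}P_a^{1/2}.$$
For each such $S$, the range of $D_{E_j}P_a^{1/2}$ lies in $W_S(E_j)$. The factors of $C^{\subseteq S}$ keep it inside $W_S$ of the current rows. They include the entire program for $S$, which shrinks it by a factor $\eta_{|S|}$. So the sum has norm at most $2^s\eta_{r-1}$.

*Terms with $V\cup S_a=U$.* Group the monomials by their leftmost filter $P_t$. We obtain a mild number of terms $-D_{E_{j+1}}P_t^{1/2}Y$, where
$$Y=P_t^{1/2}\,C_{<t}^{(V')}\,P_a^{1/2},\qquad S_t\cup V'\cup S_a=U.$$
By Lemmas A.4 and A.2, on each $U$-class,
$$\operatorname{tr}\,(YY^\top)^{2\ell_*}=\operatorname{tr}\Big(P_t\,C_{<t}^{(V')}P_a\,C_{<t}^{(V')\top}\Big)^{2\ell_*}\lesssim1 .$$
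So for any threshold with mild reciprocal, only a mild number of singular values per class exceed it. Split each $Y$ at a threshold so small that, for fixed $a$, the norms of the small parts sum to at most $1/2$.

Multiply both parts by $G_a$ and sum over $a$. The small parts give the new first term of (7). The large parts, together with $CM_j$, give $M_{j+1}$. The terms with $V\cup S_a\ne U$, together with $C\Delta_j$, give $\Delta_{j+1}$. The ranks grow additively, and the errors form a geometric series. This proves (7). Only filters of smaller types have been used, so the rank bound does not depend on filters of type $U$.

After $N$ sweeps, the block of $Z_N\Psi_U$ on a class $B$ is $M+\Delta$. Here $M$ has rank at most a mild integer $\rho\ge q$, and $\|\Delta\|=O(\eta_{r-1}\sqrt m)$. Draw one standard Gaussian matrix $G$ with $4\rho$ columns, and compute $Y_B=D_BZ_N\Psi_UG$ for all classes at once. The columns of $Y_B$ lie in $W_U(E_N)$.

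Let the columns of $R$ be an orthonormal basis for the row space of $M$. An $a\times b$ standard Gaussian matrix with $a\le b$ has its singular values within $\sqrt a+t$ of $\sqrt b$, except with probability $2\exp(-t^2/2)$ (Davidson and Szarek, 2001). So with high probability $\|G\|\le m$ and, in every class, $R^\top G$ has least singular value at least 1.

The matrix $Q=(R^\top G)^+R^\top$ then satisfies $\|Q\|\le1$ and $MGQ=M$. Hence
$$\|M+\Delta-Y_BQ\|\le(1+m)\|\Delta\|.$$
Append the filter that Lemma A.5 builds from the matrices $Y_B$. The resulting program has $\|Z\Psi_U\|=O(m^{3/2}\eta_{r-1})$, and (3) finishes the proof. ∎

### A.5 Proof of Proposition 4.3

*Construction.* Find $F=F_0$ by Lemma A.1. Apply Lemma A.6 with $U=[s]$ a total of $N$ times in succession. This gives programs $Z_j$ from $F_{j-1}$ to $F_j$. Altogether, $O(q^{-2}|F|)\le\varepsilon|F|/2$ rows are deleted.

Identify $\mathbb R^F$ with the first coordinates of the rows. For each $j$ and each filter $P$ of $Z_j$, take the corresponding principal submatrix of $D_{F_j}PD_{F_j}$. Let $H_F$ be the average of these matrices and $\mathbf 1\mathbf 1^\top/|F|$. The number of terms is mild. Property 1 follows from the definition of a filter and the bound $b_S\ge|F|/n$.

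*The exceptional rows.* Suppose $g^\top H_Fg\le\gamma|F|$. The last term of the average gives $|\sum_eg_e|\le\varepsilon|F|$ once $\gamma$ is small enough.

Let $\beta$, with mild reciprocal, be chosen below. Let $X$ be the union of all $S$-classes $B$ for which some filter $P$ of type $S$, in some $Z_j$, has
$$\|D_BP^{1/2}D_{F_j}g\|^2>\beta^2b_S .$$
Then $|X|\lesssim\gamma|F|/\beta^2$. Let $\bar X$ be its closure from Lemma A.3. Choosing $\gamma$ after $\beta$, we may assume $|\bar X|\le\varepsilon|F|/2$. Put $G_j=F_j\setminus\bar X$, so that $|G_j|\ge(1-\varepsilon)|F|$.

In (8) and (9) below, the implicit factors do not depend on $\beta$. For every filter $P$ of $Z_j$ and every row $e$,
$$\|(PD_{G_j}g)_e\|\lesssim\beta.\tag{8}$$
To see this, let $B$ be the class of $e$ for the type $S$ of $P$. If $B\subseteq\bar X$, the left side is zero. Otherwise $B$ was not placed in $X$, so
$$\|(PD_{F_j}g)_e\|\le\|D_eP^{1/2}\|\,\beta\sqrt{b_S}\lesssim\beta.$$
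Removing the at most $\beta b_S$ rows of $B\cap\bar X$ changes this by $\lesssim\beta$.

*Testing a classifier.* Fix $\|x\|\le\kappa$. Let $w^0$ be the image under $\Psi$ of $s$ copies of $x$. The first coordinate of $w_e^0$ is $\langle\phi_e,x\rangle$, and $\|w^0_e\|\le1+|\langle\phi_e,x\rangle|$. We construct vectors $w^j\in W_{[s]}(F_j)$ that agree with $w^0$ on $G_j$.

Given $w^{j-1}$, identity (6) gives
$$D_{F_j}w^{j-1}=Z_jw^{j-1}+\sum_tD_{F_j}P_tz_t,\qquad z_t=(Z_j)_{<t}\,w^{j-1}.$$
Lemma A.4 gives $|z_t|_1\lesssim|w^{j-1}|_1$, and Lemma A.6 gives $|Z_jw^{j-1}|_1\le m^{-2}|w^{j-1}|_1$.

Define $w^j$ by removing from each $P_tz_t$ its parts on the $S_t$-classes contained in $\bar X$. After restriction to $F_j$, each removed part lies in $W_{[s]}(F_j)$ and vanishes on $G_j$. So $w^j$ has the required properties.

Every retained class has at most $\beta b_{S_t}$ rows in $\bar X$. Combining this with the entrywise bound on $P_t$ bounds the first quantity below, and (8) bounds the second:
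$$\max\Big\{\sum_{e\in\bar X}\|w^j_e\|,\ \ \Big|\sum_{e\in G_j}g_e\langle\phi_e,x\rangle\Big|\Big\}\lesssim(\beta+m^{-2})\,|w^{j-1}|_1.\tag{9}$$
Choose $\beta$ so that both quantities are at most $(\varepsilon/4)|w^{j-1}|_1$.

Suppose that $|w^j|_1\ge|w^{j-1}|_1/2$ for some $j$. The first bound in (9) then gives
$$\sum_{e\in G_j}\|w_e^0\|\ge|w^{j-1}|_1/4,$$
and the second bound gives (2) with $G=G_j$.

Otherwise the norm halves at every step, so $|w^{N-1}|_1\le2^{1-N}m(\kappa+1)\le1$. The second bound in (9) then gives (2) with $G=G_N$. ∎

### A.6 Proof of Proposition 4.4

*Upper bound.* Use the features from Corollary 4.2, with $\kappa$ a large constant times $m/\sqrt\lambda$ and $k=\lceil\log_2\kappa\rceil$. Let $\Phi$ be the matrix with rows $\phi_e$.

Apply Lemmas A.1 and A.6 to the set $E_0$ of rows not yet treated. By (6), each of the at least $m^{-\delta}|E_0|/4$ surviving rows satisfies $\|w_e\|^2\lesssim(n/|F|)\|w\|^2$ for all $w$ in the range of $\Psi$. Hence, with $\tau_e=nm^{3\delta}/|E_0|$,
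$$\langle\phi_e,x\rangle^2\le\tau_e\big(\|\Phi x\|^2+m\|x\|^2/\kappa^2\big)\quad\text{for all }x.$$
Remove these rows and repeat. When fewer than $m^{2\delta}$ rows remain, give them $\tau_e=1$. There are $O(m^\delta\log m)$ repetitions, and $\sum_e\tau_e=O(nm^{3\delta}\log m)$.

The $\tau_e$ bound the leverage scores of the rows of $\Phi$ when it is stacked on $(\sqrt m/\kappa)I$. Put each edge in $L$ independently with probability $\min(1,C'\tau_e\log m)\ge1/m$, for a large constant $C'$. Sampling and reweighting at such rates preserves the quadratic form within a factor 2, with high probability (Cohen et al., 2015, Lemma 4). Thus $|L|\le N_\sigma m^{O(\delta)}$ and
$$\|\Phi x\|^2\le2m\sum_{e\in L}\langle\phi_e,x\rangle^2+m\|x\|^2/\kappa^2 .\tag{10}$$

The matrix $A$ is the Gram matrix of the functionals $f\mapsto f(e)=f_{u_e}(t_e)+f_{v_e}(t_e)$ on $\bigoplus_u\mathcal H$. So $A-A_{:L}A_{LL}^+A_{L:}$ is positive semidefinite. Its norm is the supremum of $\sum_ef(e)^2$ over unit vectors $f$ that vanish on $L$. By (1) and (10), this is $O(m^24^{-k}+m^2/\kappa^2)\le\lambda$.

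*Lower bound.* Regard the temporal edges as a graph on the cells. It has no isolated vertices, so it has a spanning star forest with at least $N_\sigma/2$ edges. Each forest edge has a cell that no other forest edge uses.

Keep the forest edges whose window index lies in the most common residue class modulo a suitable $r=O(\sqrt{\log m})$. Consider the corresponding principal submatrix of $A$. Entries between different windows are at most $1/(2m)$. Within a window, the block is a sum of positive semidefinite terms, one for each node, and the private cells contribute at least the identity. So the submatrix is at least $I/2$. By interlacing, $A$ has at least $N_\sigma/(2r)$ eigenvalues that are at least $1/2$. ∎
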